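\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{family}{Protocol Family}
\newtheorem*{setting}{Setting}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\setlist{leftmargin=1.8em,itemsep=0.1em,topsep=0.4em}

\title{An Exponential Advantage of Recombination\\ in No-Regret Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many memoryless agents does it take to learn by gossip when the action set is exponentially large? We consider $m=q^d$ actions, written as strings in $[q]^d$, with adversarial rewards that are additive over coordinates. An agent updates its action from what it and one random partner played and earned in the last round. We show that the answer changes exponentially according to whether an agent may combine parts of two actions.

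If agents copy individual coordinates, then $\mathrm{poly}(d,q,1/\eps)$ agents keep the average regret below $\eps$ at every horizon beyond $O(\log m/\eps^2)$. They also attain the optimal regret $O(\sqrt{T\log m})$ over horizons polynomial in the population size. If agents instead copy whole actions and mutate coordinates independently, then for $q=d^4$ \emph{every} copying rule and \emph{every} mutation rate has linear regret, at every horizon, unless there are $m^{\Omega(1)}$ agents. With recombination, $\mathrm{polylog}(m)$ agents suffice for the same problem. We also prove an $\exp(\Omega(\sqrt d\log d))$ lower bound on the population size for every mutation operator that treats symbols symmetrically. The upper bound holds against adaptive adversaries, and the lower bounds use reward sequences fixed in advance.
\end{abstract}

\section{Introduction}

In the cooperative bandit problem, $n$ agents choose repeatedly among $m$ actions and share what they observe. Celis, Krafft and Vishnoi~\cite{CKV} and Lazarsfeld and Alistarh~\cite{LA} showed that such a population can learn even if its members remember nothing. When agents imitate successful partners, the fraction playing each action behaves like a weight in the multiplicative weights update (MWU) algorithm. The population itself stores the weight vector.

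This explanation is tied to small action sets, since $n$ agents can give weight to at most $n$ actions. The theorems of~\cite{LA} assume $m=o(\log^{1.5}n)$, and their adversarial guarantee lasts for $O(\log n)$ rounds. That paper asks whether either restriction can be removed. Much of the appeal of MWU, however, is that its regret depends only on $\log m$. Many choices that spread by imitation, such as designs, routines and genomes, consist of many parts, and there are then far more actions than agents.

Actions with parts can be imitated in two ways. An agent can replace its whole action by its partner's, or it can take some parts and keep the rest. In biology these are asexual reproduction and recombination. We prove that recombination lets a population of size $\mathrm{polylog}(m)$ learn as well as MWU, while copying whole actions requires an exponentially larger population. This holds even though the parts of an action do not interact at all.

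\subsection{Problem Setting}

We use the model of~\cite{LA} on the complete graph, with a structured action set.

\begin{setting}
There are $n$ anonymous agents, and the actions are the $m=q^d$ strings in $[q]^d$, where $q\ge2$. In each round $t\in[T]$:
\begin{enumerate}[label=(\roman*)]
\item Each agent $u$ plays an action $a^t_u$.
\item The adversary fixes $g^t:[q]^d\to[0,1]$, and agent $u$ sees only the number $g^t(a^t_u)$.
\item Each agent pulls the action and reward of one partner, drawn independently and uniformly from $[n]$.
\end{enumerate}
\end{setting}

\begin{assumption}[Additive Rewards]
Each reward function has the form $g^t(a)=\sum_{i=1}^d\theta^t_i(a_i)$. An \emph{adaptive} adversary may choose $g^t$ after seeing the whole history, including the actions of round $t$. An \emph{oblivious} adversary fixes the sequence in advance.
\end{assumption}

When $d=1$, every reward function is additive, so unstructured action sets are a special case. Let $p^t$ be the empirical distribution of the actions in round $t$, and let $\bar g^t=\langle p^t,g^t\rangle$.

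\begin{definition}[Population-level Regret]
$R(T):=\max_{a^*\in[q]^d}\E\sum_{t\le T}\big(g^t(a^*)-\bar g^t\big)$.
\end{definition}

\paragraph{Algorithmic focus: small memoryless populations}
All protocols in this paper have the following property from~\cite{LA}.

\begin{property}\label{prop:memoryless}
A protocol is \emph{memoryless and time-independent} if an agent's next action is drawn by one fixed rule from its own current action and reward and those of its partner.
\end{property}

Our two questions are the following.
\begin{center}
(Q1) \emph{Can such a protocol have small regret with exponentially fewer agents than actions?}\\[0.4em]
(Q2) \emph{Can this be done by copying whole actions and mutating them?}
\end{center}

\subsection{Our Contributions}

The answer to (Q1) is yes, and the answer to (Q2) is no. We call a protocol that copies some of the partner's coordinates a \emph{crossover} protocol. We call one that copies all or none of them, and then mutates, a \emph{clonal} protocol. Both families are defined in Section~\ref{sec:families}.

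\begin{mdframed}
\textbf{Main Results (Informal):}
\begin{itemize}
\item \textbf{Crossover learns with few agents} (Theorem~\ref{thm:upper}). Against any adaptive adversary, a crossover protocol has
\[
R(T)=O\big(\sqrt{T\log m}+T\,(d^5q^3/n)^{1/4}\big).
\]
\item \textbf{Clonal protocols need exponentially many} (Theorem~\ref{thm:lower}). Let $q=d^4$. There is a constant $c>0$ such that, at every horizon $T$, an oblivious adversary forces $R(T)\ge cT$ on
\begin{enumerate}[label=(\alph*)]
\item every clonal protocol that mutates coordinates independently at a common rate, if $n\le m^c$;
\item every clonal protocol, if $n\le d^{\,c\sqrt d}$.
\end{enumerate}
\end{itemize}
\end{mdframed}

For $q=d^4$, a small constant average regret therefore takes $\mathrm{polylog}(m)$ agents with recombination and $m^{\Omega(1)}$ agents in the standard asexual model. We make several remarks.
\begin{itemize}
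\item For additive rewards, Theorem~\ref{thm:upper} removes both restrictions of~\cite{LA}. The number of actions can be $\exp(n^{\Omega(1)})$, and the regret is $O(\sqrt{T\log m})$ for all $T\le\sqrt{n/(d^5q^3)}$. For $T\ge\log m$ this rate is optimal even for a centralized learner with full information: split the horizon into $d$ problems with $q$ experts each, and apply the standard lower bound~\cite{CL}.
\item Against adaptive adversaries, some term linear in $T$ is unavoidable. On one coordinate, pay $1/2$ for symbol $1$, pay $1$ for symbol $2$ when nobody holds it, and pay $0$ otherwise. If symbol $2$ is absent three quarters of the time, the regret is at least $T/4$. Otherwise it is at least $T/(8n)$.
\item Theorem~\ref{thm:lower} covers every adoption and comparison protocol of~\cite{LA}, with or without mutation. The protocol and its initial actions may be tuned to $n$, $d$ and $T$. Since the bound holds at every horizon, a clonal population cannot make up for its size by running longer.
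\item The failure is caused by the finite size of the population. Theorem~\ref{thm:upper}, applied to one coordinate with $m$ symbols, gives a clonal protocol with average regret $\eps$ and $O(m^3/\eps^4)$ agents. Its mutation step resamples the whole action.
\end{itemize}

\paragraph{Summary of techniques}
For crossover, we show that correlations between coordinates contract in every round. Sampling errors then do not accumulate, and each coordinate runs its own copy of MWU. For clonal protocols, we show that learning and unlearning proceed at different speeds. When the reward is spread over all coordinates of a target action, the population approaches the target slowly. When the adversary works on one coordinate at a time, it can undo that progress quickly. Alternating the two produces linear regret.

\paragraph{Structure of paper}
Section~\ref{sec:overview} defines the protocols, states the theorems and sketches the proofs. Section~\ref{sec:discussion} lists open problems. Sections~\ref{sec:local} to~\ref{sec:lower} contain the full proofs.

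\subsection{Other Related Work}

\paragraph{Imitation and online learning}
The closest work is~\cite{LA,CKV}, along with that of Su, Zubeldia and Lynch~\cite{SZL}. All three treat actions as indivisible. Imitation with a probability affine in the reward is classical; see Schlag~\cite{Sch}. Copying one feature from a neighbor is the basic move of Axelrod's model~\cite{Axe}. In our upper bound, mutation plays the role of the fixed-share update of Herbster and Warmuth~\cite{HW}. For centralized learning over combinatorial sets, see Audibert, Bubeck and Lugosi~\cite{ABL}.

\paragraph{Evolution as multiplicative weights}
Chastain, Livnat, Papadimitriou and Vazirani~\cite{CLPV} identified the dynamics of an infinite sexual population under weak selection with MWU run by each gene. Meir and Parkes~\cite{MP} extended this correspondence and its regret bounds, and Mehta et al.~\cite{MPPTV} added mutation and changing environments. Our upper bound is a finite-population counterpart of this idea. The correspondence alone does not favor sex, because an infinite asexual population also runs MWU, over whole genomes. Our results locate the difference in the population size needed to run it.

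\paragraph{Advantages of recombination}
That beneficial mutations interfere with one another in finite asexual populations is an idea of Fisher~\cite{Fis}, Muller~\cite{Mul}, and Hill and Robertson~\cite{HR}. It underlies our lower bound. Its effect on the speed of adaptation in a fixed environment is studied in~\cite{DF,YEC}. Recombination gives polynomial speedups on static additive problems~\cite{BBG} and speeds up evolution in Valiant's model~\cite{Kan}. Superpolynomial running-time separations are known for specially built non-additive functions~\cite{JW}, and between particular algorithms under noise~\cite{FKKS}. Our symmetric mutation operators follow the unbiased operators of Lehre and Witt~\cite{LW}. We know of no earlier exponential separation for additive rewards that holds for all pairwise copying rules and all mutation rates.

\section{Technical Overview}\label{sec:overview}

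\paragraph{Notation and Other Preliminaries}
Logarithms are natural. We write $\E_t$ for expectation given the history up to and including $g^t$. When the round is clear, we drop its index and mark next-round quantities with a prime.

Agents update independently given the history. So the next-round fraction of agents in any class has conditional variance at most $1/n$ times the average probability that an agent changes class. We also use that a random variable $U\ge\delta>0$ with mean $\bar U$ satisfies
\begin{equation}\label{eq:taylor}
\E\frac1U\le\frac1{\bar U}+\frac{\Var U}{\delta\bar U^2},
\qquad
\E\log U\ge\log\bar U-\frac{\Var U}{2\delta^2}.
\end{equation}
The first bound follows from the identity $1/U=1/\bar U-(U-\bar U)/\bar U^2+(U-\bar U)^2/(\bar U^2U)$. The second is Taylor's theorem.

\subsection{Crossover and Clonal Protocols}\label{sec:families}

\begin{family}[Crossover Protocols]
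Fix $\beta\in(0,1/32]$, $\pi\in[0,4\beta^2]$ and $\mu\in[0,1]$. An agent whose partner earned $r$ does the following.
\begin{enumerate}[label=(\roman*)]
\item It copies the partner's symbols on a random set of coordinates. Each coordinate lies in this set with probability $\beta(1+r)$, and each pair of coordinates with probability $\pi$.
\item It resamples each coordinate uniformly from $[q]$, independently with probability $\mu$.
\end{enumerate}
\end{family}

The simplest instance requires $\beta\le1/(2d)$: \emph{with probability $\beta d(1+r)$, copy one uniformly random coordinate.} It has $\pi=0$. A second instance works for every $\beta$: with probability $(1+r)^2/4$, copy each coordinate independently with probability $4\beta/(1+r)$. It has $\pi=4\beta^2$.

\begin{family}[Clonal Protocols]
Fix any function $\varphi:[0,1]^2\to[0,1]$ and any distribution on subsets of $[d]$. An agent that earned $r$, and whose partner earned $\tilde r$, does the following.
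\begin{enumerate}[label=(\roman*)]
\item It replaces its action by the partner's with probability $\varphi(r,\tilde r)$.
\item It independently draws a set $S$ from the fixed distribution. It changes each coordinate in $S$ to an independent, uniformly random different symbol.
\end{enumerate}
We write $\mu_i=\Pr[i\in S]$. The protocol is \emph{sitewise} if $S$ contains each coordinate independently with the same probability $\mu$.
\end{family}

Step (ii) describes exactly the mutation kernels that are invariant under renaming the symbols at each coordinate. It includes single-site changes, heavy-tailed jumps and uniform resampling. Both families satisfy Property~\ref{prop:memoryless}.

\paragraph{Evolution in Conditional Expectation}
Crossover acts on each coordinate like MWU, and it shrinks the covariance between coordinates.

\begin{proposition}\label{prop:cross}
Fix a symbol $j$ and a coordinate $i$. Let $A=\one\{a_i=j\}$, and for a coordinate $k\ne i$ let $B\in\mathbb R^q$ be the indicator vector of $a_k$. Under $p^t$, let $x$ be the mean of $A$ and let $D=\Cov(A,B)$. For a crossover protocol, the corresponding moments of $\E_t[p^{t+1}]$ are
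\begin{align*}
\hat x&=(1-\mu)\big(x+\beta\Cov(A,g)\big)+\mu/q,\\
\hat D&=(1-\mu)^2\Big[\big(1-2\beta(1+\bar g)+2\pi\big)D-\beta^2\Cov(A,g)\Cov(B,g)\Big].
\end{align*}
\end{proposition}

In a clonal protocol, every agent of round $t+1$ has one \emph{parent} in round $t$: its partner if it copied, and itself otherwise. This defines children, descendants and ancestral lines. Put
\[
\kappa:=\varphi(0,1),\qquad \eta:=\varphi(0,1)-\varphi(1,0).
\]

\begin{proposition}\label{prop:clonal}
For a clonal protocol and a $\{0,1\}$-valued reward function $g$, agent $v$ has $1+\eta\,(g(a_v)-\bar g)$ children in conditional expectation.
\end{proposition}

Thus $\eta$ measures the strength of selection, while $\kappa\ge\eta$ governs the sampling noise.

\subsection{Main Result: Regret Bound for Crossover Protocols}

\begin{theorem}\label{thm:upper}
Suppose $\eps:=(d^5q^3/n)^{1/4}\le1/16$, and run a crossover protocol with $\mu=\beta\eps/d$. Assume that initially, at each coordinate, each symbol is held by at least $n/(2q)$ agents. Then for every adaptive adversary and every $T$,
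\[
R(T)\le\frac{\log m+9d}{\beta}+9\beta T+30\,\eps T .
\]
From arbitrary initial actions, the same bound holds with $d\log n$ in place of $\log m$.
\end{theorem}

Taking $\beta=\min\{1/32,\sqrt{(\log m)/T}\}$ gives the bound in the introduction. Taking $\beta=\eps/2$ gives one protocol with average regret $O(\eps)$ at every horizon $T\ge(\log m)/\eps^2$. Since the last statement allows any starting state, it also bounds the regret on every interval of rounds.

\paragraph{Proof sketch of Theorem~\ref{thm:upper}:}
Let $x$ be the fraction of agents that agree with $a^*$ at coordinate $i$. The potential $\log(x+\delta)$ grows in proportion to the regret at that coordinate. The errors come from correlations with the other coordinates. By Proposition~\ref{prop:cross}, these obey a contracting recursion, so they stay small at all times. The analysis in~\cite{LA} couples the population to an ideal trajectory, with an error that grows exponentially in time. We need no such coupling.

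\subsection{Main Result: Linear Regret for Clonal Protocols}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all sufficiently large $d$ and $q=d^4$. Consider any clonal protocol, any initial actions and any $T\ge1$. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item the protocol is sitewise and $n\le m^c$, or
\item $n\le d^{\,c\sqrt d}$.
\end{enumerate}
Then some fixed sequence of additive $\{0,1\}$-valued reward functions forces $R(T)\ge cT$.
\end{theorem}

\paragraph{Proof sketch of Theorem~\ref{thm:lower}:}
If some coordinate mutates too often or too rarely, the adversary can win on that coordinate. Otherwise it fixes a target $a^*$ and lets $f(a)$ count the coordinates where $a$ agrees with $a^*$. It follows the soft maximum $\Phi=\log\sum_ue^{\lambda f(a_u)}$ and the \emph{lead}, which is the largest value of $f$ in the population minus the average. It has three moves.
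\begin{itemize}
\item \textbf{Teach.} Reward agreement with $a^*$ at a random coordinate. This yields regret unless the population is close to $a^*$. Each child has one parent, so $\Phi$ rises at a rate proportional to the lead at most.
\item \textbf{Purge.} When the lead is large, reward disagreement at random coordinates. The leaders die out, because a frequency below $1/n$ is zero. This lowers $\Phi$ much faster than teaching raises it, and it is the step that needs $n$ to be small.
\item \textbf{Roll back.} When the population is close to $a^*$, concentrate the reward on a single coordinate until wrong symbols take over there. This also lowers $\Phi$ much faster than teaching raises it.
\end{itemize}
The potential is bounded below, so almost all rounds are teaching rounds. The moves are chosen using expected values only, which makes the adversary oblivious.

\section{Discussion and Open Problems}\label{sec:discussion}

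A recombining population needs to store only $dq$ marginal frequencies. A clonal population has to store their joint distribution, and our lower bound shows that an adversary can exploit a sample of it that is too small. Several questions remain.
\begin{itemize}
\item Does the bound $m^{\Omega(1)}$ hold for all clonal protocols? We prove it only for sitewise ones. We also do not treat mutation that depends on rewards or on the names of symbols.
\item Theorem~\ref{thm:upper} holds for every alphabet, but Theorem~\ref{thm:lower} uses $q=d^4$. Is there an exponential separation for binary strings?
\item We have not optimized the term $(d^5q^3/n)^{1/4}$. What is the best long-run average regret of $n$ memoryless agents?
\item For paths, matchings and spanning trees, copying a coordinate can destroy feasibility. Do these sets admit simple recombination rules that learn with polynomially many agents?
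\end{itemize}

\section{Details on Local Protocols}\label{sec:local}

\begin{proof}[Proof of Proposition~\ref{prop:cross}]
Let $u$ be a uniformly random agent and $v$ its partner, so that $u$ and $v$ are independent. Put $c_v=\beta(1+g(a_v))$, and center $A$ and $B$ at their means under $p^t$.

After step (i), the centered $A$ has mean $\E[c_vA_v+(1-c_v)A_u]=\beta\Cov(A,g)$, and likewise for $B$. The centered product has mean
\[
\E\big[(1-2c_v+\pi)A_uB_u+\pi A_vB_v+(c_v-\pi)(A_vB_u+A_uB_v)\big]=\big(1-2\beta(1+\bar g)+2\pi\big)D,
\]
because the cross terms vanish by independence. Subtracting the product of the means gives the covariance after step (i). Step (ii) mixes each marginal with the uniform distribution and multiplies the covariance by $(1-\mu)^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clonal}]
Write $r_u=g(a_u)$. Agent $v$ keeps its action with probability $1-\frac1n\sum_u\varphi(r_v,r_u)$. The expected number of agents that copy $v$ is $\frac1n\sum_u\varphi(r_u,r_v)$. For binary rewards, $\varphi(r_u,r_v)-\varphi(r_v,r_u)=\eta(r_v-r_u)$.
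\end{proof}

\section{Proof of the Regret Bound for Crossover Protocols}\label{sec:upper}

Fix $a^*$ and a coordinate $i$. We use the notation of Proposition~\ref{prop:cross} with $j=a^*_i$, writing $B_k$ and $D_k$ for each $k\ne i$. Let $w_k=\max\theta_k-\min\theta_k$. Since $g$ takes values in $[0,1]$, we have $\sum_kw_k\le1$.

Let $r_i=\theta_i(a_i^*)-\E_{a\sim p}\,\theta_i(a_i)$. The regret of the round is $\sum_ir_i$, and $|r_i|\le w_i$. By additivity,
\[
\Cov(A,g)=x\,r_i+e,\qquad e:=\sum_{k\ne i}\langle D_k,\theta_k\rangle .
\]
The entries of each $D_k$ sum to zero. Also, $e$ is the covariance of $A$ with a function whose range has length at most $1-w_i$. These two facts give
\begin{equation}\label{eq:e}
|e|\le\max_k\|D_k\|_1,\qquad |e|\le(1-w_i)\,x .
\end{equation}

Set $\delta:=\mu/(q\beta)=\eps/(dq)$. An agent changes a given coordinate with probability at most $2\beta+\mu\le\frac52\beta$. Hence
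\begin{equation}\label{eq:var}
\frac{\Var_t(x')}{\delta^2}\le\frac{3\beta}{n\delta^2}=\frac{3\beta\eps^2}{d^3q}\le\min\Big\{\frac\beta{128},\frac{\beta\eps}d\Big\}.
\end{equation}
Since $\mu/q=\beta\delta$, Proposition~\ref{prop:cross} and~\eqref{eq:e} give
\begin{equation}\label{eq:growth}
\frac{\hat x+\delta}{x+\delta}\ge(1-\mu)(1+\beta h),\qquad h:=r_i+\frac e{x+\delta}\in[-1,1].
\end{equation}

\subsection{Correlations Stay Small}

\begin{lemma}\label{lem:corr}
$\displaystyle\sum_{t\le T}\E\frac{|e^t|}{x^t+\delta}\le\frac4\beta+4\beta\sum_{t\le T}\E w_i^t+\frac{27}{2}\cdot\frac{\eps T}d$.
\end{lemma}

\begin{proof}
Let $y_k$ be the population mean of $B_k$, and let $\hat y_k=\E_ty_k'$. Then $D_k'=\hat D_k+\xi_k-\zeta_k$, where
\[
\xi_k=\frac1n\sum_u(A_u'-\hat x)(B_{k,u}'-\hat y_k)-\hat D_k,
\qquad
\zeta_k=(x'-\hat x)(y_k'-\hat y_k).
\]
We have $\E_t\xi_k=0$. The summands in $\xi_k$ are conditionally independent and have Euclidean norm at most $\sqrt2$. Each takes a predetermined value unless one of two coordinates changes, which has probability at most $5\beta$. So $\E_t\|\xi_k\|_2^2\le40\beta/n$. By Cauchy--Schwarz, $\E_t\|\zeta_k\|_2\le\sqrt{3\cdot6}\,\beta/n\le5\beta/n$.

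The coefficient of $D_k$ in $\hat D_k$ is known at round $t$ and lies in $[0,1-7\beta/4]$. Split $D_k=G_k+M_k+Q_k$, where each part follows the recursion with this coefficient. The part $G_k$ carries the initial value and the product term of $\hat D_k$. The parts $M_k$ and $Q_k$ start at zero and are driven by $\xi_k$ and $-\zeta_k$.

\emph{Sampling noise.} By induction, $\E\|M_k\|_2^2\le40/n$ and $\E\|Q_k\|_2\le5/n$ at all times. So $H:=\max_k\|M_k+Q_k\|_1$ satisfies
\[
\E H\le\sqrt q\,\big(\sqrt{40d/n}+5d/n\big)\le12\sqrt{dq/n}=12\,\delta\eps/d .
\]

\emph{The remaining part.} Let $G=\max_k\|G_k\|_1$, so that $|e|\le G+H$. Since $\|\Cov(B_k,g)\|_1\le1$,
\[
G'\le(1-7\beta/4)\,G+\beta^2(w_ix+G+H).
\]
The right side is known at round $t$. By \eqref{eq:taylor}, \eqref{eq:var} and \eqref{eq:growth},
\[
\E_t\frac1{x'+\delta}\le\frac{1+\beta/128}{(1-\mu)(1-\beta)(x+\delta)}\le\frac{1+9\beta/8}{x+\delta}.
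\]
Hence $\rho:=G/(x+\delta)$ satisfies $\E_t\rho'\le(1-\beta/2)\rho+2\beta^2(w_i+H/\delta)$. Initially $\rho\le2$, because $\|D_k\|_1\le2x$. Summing over rounds,
\[
\sum_{t\le T}\E\rho^t\le\frac4\beta+4\beta\sum_{t\le T}\E\big[w_i^t+H^t/\delta\big].
\]
The lemma follows from $|e|/(x+\delta)\le\rho+H/\delta$ and $12(1+4\beta)\le27/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We have $\log(1+\beta h)\ge\beta h-\beta^2|h|$. With \eqref{eq:taylor}, \eqref{eq:var} and \eqref{eq:growth}, this gives
\[
\E_t\log\frac{x'+\delta}{x+\delta}\ge\beta r_i-\beta^2w_i-\frac{2\beta|e|}{x+\delta}-\frac{3\beta\eps}d .
\]
Take expectations and sum over $t$. The left side telescopes to at most $\log\frac{1+\delta}{x^1+\delta}\le\log(2q)$. By Lemma~\ref{lem:corr},
\[
\sum_{t\le T}\E r_i^t\le\frac{\log(2q)+8}\beta+9\beta\sum_{t\le T}\E w_i^t+\frac{30\,\eps T}d .
\]
Now sum over $i$ and use $\sum_iw_i^t\le1$. From an arbitrary start, the telescoping sum is at most $\log(2/\delta)\le\log(2n)$. \qed

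\section{Details on Single-Coordinate Dynamics}\label{sec:single}

From now on the protocol is clonal, $q=d^4$, and $N:=\log n$. Either hypothesis of Theorem~\ref{thm:lower} gives $N\le4cd\log d$, and we take $c\le10^{-3}$. The notation $o(1)$ refers to $d\to\infty$, uniformly in all other parameters.

The \emph{test} $(i,Y)$, for $Y\subset[q]$, is the additive reward function $\one\{a_i\in Y\}$. Our adversaries use only tests. Given a target $a^*$, an agent is \emph{correct} at $i$ if it holds $a_i^*$, and \emph{wrong} otherwise. The \emph{positive} test at $i$ has $Y=\{a_i^*\}$, and the \emph{negative} test has $Y=[q]\setminus\{a_i^*\}$. We write $\nu_i:=\mu_i/(q-1)$ for the probability that mutation corrects a wrong symbol at $i$.

\subsection{Takeover by a Rewarded Class}

\begin{lemma}\label{lem:takeover}
Suppose $0<\mu_i\le10^{-5}\eta$. Repeat a test $(i,Y)$ with $|Y|\ge(q-1)/2$, and let $x^t$ be the fraction of agents outside $Y$ after $t$ rounds. Put
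\[
\Gamma:=1+\min\Big\{\frac\eta{\mu_i},\frac{n\eta}{64\kappa}\Big\},\qquad \alpha:=(q-|Y|)\,\nu_i .
\]
Then from any initial state, $\E x^t\le\Gamma\exp(-\mu_i\Gamma t/16)+320\,\alpha/(\mu_i\Gamma)$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_i$, $z=1-x$, $\delta=1/(\Gamma-1)$, $U=z+\delta$ and $J=x(\eta z+\mu)$. Mutation enters $Y$ with a probability in $[\mu/2,\mu]$ and leaves it with probability $\alpha\le\mu$. By Proposition~\ref{prop:clonal} and the variance bound in Section~\ref{sec:overview},
\[
\frac J2-2\alpha z\le\E_tz'-z\le J,
\qquad
\Var_t(z')\le\frac{2\kappa xz+\mu x+2\alpha z}n\le\frac{2\kappa J}{n\eta}+\frac{2\alpha z}n .
\]
As $\delta\ge\mu/\eta$, we have $\E_tU'\in[U/2,2U]$. As $\delta\ge64\kappa/(n\eta)\ge64/n$, inequality~\eqref{eq:taylor} gives
\[
\E_t\frac1{U'}-\frac1U\le\frac{-J/4+4\alpha z+4\Var_t(z')/\delta}{U^2}\le\frac{-J/8+5\alpha z}{U^2}.
\]

Let $V:=(1+\delta)x/U=(1+\delta)^2/U-(1+\delta)$, so that $x\le V\le\Gamma$. From $J\ge xU\mu/\delta$ we get $(1+\delta)^2J/U^2\ge\mu\Gamma V$. If $x\ge1/2$, then $5\alpha z\le J/16$. If $x<1/2$, then $U\ge(1+\delta)/2$. In both cases,
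\[
\E_tV'\le(1-\mu\Gamma/16)\,V+20\alpha .
\]
Iterating this bound proves the lemma.
\end{proof}

\subsection{Frequent Mutation}

\begin{lemma}\label{lem:frequent}
If $\mu_i\ge10^{-5}\eta$ for some $i$, then a fixed sequence of tests forces $R(T)\ge T/C$, where $C=10^5+2$. In particular, this holds whenever $\eta\le0$.
\end{lemma}

\begin{proof}
Let $a_i^*$ be an initially rarest symbol at $i$, and always play the positive test. The regret of a round is the wrong fraction $z$, which starts at $1/2$ or more. We have
\[
\E_tz'=\mu_i+(1-\mu_i-\nu_i)\,z\big(1-\eta(1-z)\big).
\]
If $\mu_i\ge1/2$, the right side lies between $\mu_i$ and $1-\nu_i$, so it is at least $1/2$. Otherwise, $\E z\ge1/C$ implies
\[
\E z'\ge\mu_i+(1-2\mu_i)(1-\max\{\eta,0\})/C\ge\mu_i+(1-C\mu_i)/C=1/C. \qedhere
\]
\end{proof}

\subsection{Rare Mutation}

\begin{lemma}\label{lem:rare}
Suppose that some $i$ has $\mu_i<\min\{10^{-5}\eta,\ \kappa d^2/n\}$, and that $T>d\log d/(8\eta)$. Then a fixed sequence of tests forces $R(T)\ge T/4$.
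\end{lemma}

\begin{proof}
Drop the index $i$ from $\mu_i$ and $\nu_i$. Let $a_i^*$ be an initially rarest symbol. Let $X=nx$ count its holders, and let $z=1-x$. Put $\Gamma_0=1+n\eta/\kappa$ and $\omega=12\Gamma_0/n$. Define
\[
W:=1-e^{-\omega X}\quad\text{if }\omega\le1,\qquad W:=\one\{X>0\}\quad\text{otherwise}.
\]
Then $x/2\le W\le12\Gamma_0x$, and each additional holder raises $W$ by at most $\omega$.

\emph{Positive tests.} We claim that copying does not increase $\E W$. This is clear when $\omega>1$. When $\omega\le1$, we have $b:=\kappa-\eta\ge\kappa/2$. The count $\tilde X$ after copying is a sum of independent Bernoulli variables. Its mean is $X+\eta nxz$, and its variance is
\[
nx\cdot bz(1-bz)+nz\cdot\kappa x(1-\kappa x)\ge b\,nxz .
\]
Exponential tilting with a parameter in $[-1,0]$ lowers the variance of a Bernoulli variable by a factor of at most $3$. Taylor's theorem therefore gives
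\[
\log\E_te^{-\omega(\tilde X-X)}\ge nxz\,\big(-\omega\eta+\omega^2\kappa/12\big)\ge0,
\]
which proves the claim. Including mutation, a positive test raises $\E W$ by at most $n\nu\omega=12\Gamma_0\nu$.

\emph{Initial block.} Start with $\tau_0=\lceil2N/\eta\rceil\le T/10$ negative tests. Under these, $\E_tx'\le(1-\eta z)x+\nu$, and initially $x\le1/q$. By optional stopping, $x$ exceeds $1/2$ during the block with probability at most $2(1/q+\tau_0\nu)=o(1)$. The expectation of the final $x$ on the complementary event is at most $1/(nq)+2\nu/\eta$. Since $\Gamma_0\le2n$ and $\Gamma_0\mu/\eta\le2d^2$, the block ends with $\E W=o(1)$.

\emph{Later blocks.} If $\mu=0$, play positive tests from then on. Otherwise let $\Gamma$ be as in Lemma~\ref{lem:takeover}, and note that $\Gamma_0/d^2\le\Gamma\le\Gamma_0$. Alternate $4\tau$ positive tests with $\tau$ negative tests, where
\[
\tau=\big\lceil16\log(q\Gamma^2)/(\mu\Gamma)\big\rceil .
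\]
By Lemma~\ref{lem:takeover}, each negative block ends with $\E x=O(1/(q\Gamma))$, and so with $\E W=O(d^2/q)$. Each positive block raises $\E W$ by at most
\[
48\,\tau\,\Gamma_0\nu=O\big(d^2\log(q\Gamma^2)/q\big)=o(1).
\]
Thus every positive round has expected regret $1-o(1)$, and every other round has regret at least $-1$. The total is at least $(3/5-o(1))(T-\tau_0)-\tau_0\ge T/4$.
\end{proof}

\section{Proof of Linear Regret for Clonal Protocols}\label{sec:lower}

By Lemma~\ref{lem:frequent}, we may assume that $\eta>0$ and that $\mu_i<10^{-5}\eta$ for all $i$. Put $s:=\eta/d$.

Let $f(a)$ be the number of coordinates where $a$ agrees with $a^*$. Let $\bar f$ and $F$ be its mean and maximum over the population, and let $\ell:=F-\bar f$ be the lead. A uniformly random target agrees with a fixed action on at least $k$ coordinates with probability at most $(d/q)^k\le d^{-k}$. By a union bound, we can fix $a^*$ so that the initial maximum satisfies
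\begin{equation}\label{eq:start}
F^1\le N/\log d\le d/4 .
\end{equation}

A \emph{teaching round} plays the positive test at a fresh uniformly random coordinate. Its expected regret is $1-\E\bar f/d$. A \emph{purging round} plays the negative test at a fresh uniformly random coordinate. Expectations below include these random coordinates. They are chosen independently of the population, so at the end we can fix them to values for which the expected regret against $a^*$ is at least its average.

\subsection{The Soft Maximum}

For $\lambda>0$, let $Z_\lambda:=\sum_ue^{\lambda f(a_u)}$ and $\Phi_\lambda:=\log Z_\lambda$. Then
\begin{equation}\label{eq:softmax}
\max\{\lambda F,\ N+\lambda\bar f\}\le\Phi_\lambda\le N+\lambda F .
\end{equation}
Call $\lambda$ \emph{admissible} if $\lambda\le\log d$, or if the protocol is sitewise and $\mu e^\lambda\le d\eta$.

\begin{lemma}\label{lem:drift}
Let $\lambda$ be admissible. Given the current state:
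\begin{enumerate}[label=(\roman*)]
\item under any test, $\E Z_\lambda'\le e^{2\eta}Z_\lambda$;
\item in a teaching round, $\E\Phi_\lambda'-\Phi_\lambda\le s(\ell+1)$;
\item in a purging round, $\E\Phi_\lambda'-\Phi_\lambda\le-s(\ell-N/\lambda-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that mutation multiplies the expectation of $e^{\lambda f}$ by at most $e^s$. If $\lambda\le\log d$, the factor is at most
\[
\E\Big(1+\frac d{q-1}\Big)^{|S|}\le1+\frac{2d\,\E|S|}{q-1}\le1+\frac{2d^2\eta}{q-1}\le e^s .
\]
In the sitewise case it is at most $(1+\mu e^\lambda/(q-1))^d\le\exp(d^2\eta/(q-1))\le e^s$. Proposition~\ref{prop:clonal} now gives (i).

After averaging over the tested coordinate, agent $v$ has $1\pm s(f(a_v)-\bar f)$ children in expectation, with the plus sign for teaching. Let $f_\lambda$ be the mean of $f$ under the distribution on agents proportional to $e^{\lambda f}$. Jensen's inequality gives
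\[
\E\Phi_\lambda'-\Phi_\lambda\le\pm s(f_\lambda-\bar f)+s .
\]
That distribution has entropy $\Phi_\lambda-\lambda f_\lambda\le N$. Hence $F-N/\lambda\le f_\lambda\le F$, which gives (ii) and (iii).
\end{proof}

\begin{lemma}[Short Horizons]\label{lem:short}
If $\lambda$ is admissible and $T\le\lambda/(8s)$, then teaching in every round gives $R(T)\ge T/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:drift}(i), $\E\Phi_\lambda\le N+\lambda F^1+2\eta T$ throughout. So \eqref{eq:start} and \eqref{eq:softmax} give $\E\bar f\le F^1+d/4\le d/2$.
\end{proof}

\paragraph{The remaining regime}
Suppose some $\mu_i<\kappa d^2/n$. Then Lemma~\ref{lem:rare} and Lemma~\ref{lem:short}, with $\lambda=\log d$, together cover every horizon. So we may assume
\begin{equation}\label{eq:regime}
\kappa d^2/n\le\mu_i<10^{-5}\eta\qquad\text{for all }i .
\end{equation}
In this regime $n\ge d^2$, and Lemma~\ref{lem:takeover} has $\Gamma=1+\eta/\mu_i\le n$. According to the hypothesis of Theorem~\ref{thm:lower}, set
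\[
\text{(a)}\quad\lambda=\log\frac{d\eta}\mu,\quad\gamma=\frac1{600};
\qquad\qquad
\text{(b)}\quad\lambda=\log d,\quad\gamma=\frac{\log d}{200N}.
\]
In both cases $\lambda$ is admissible and $\log d\le\lambda\le N$. Write $\Phi=\Phi_\lambda$ and $Z=Z_\lambda$, and let
\[
K=10^6,\qquad\eps_0=10^{-4},\qquad L=12\gamma d/K .
\]
For small enough $c$, the assumed bound on $n$ gives
\begin{equation}\label{eq:L}
L\ge4KN/\log d .
\end{equation}
Indeed, \eqref{eq:L} asks that $N$ be at most a small constant times $d\log d$ in case (a). In case (b), it asks that $N^2$ be at most a small constant times $d\log^2d$. Note that $L\ge20$ and $\gamma\eta=KsL/12$.

We now construct two moves, each of which lowers $\E\Phi$ by at least $\gamma\eta$ per round on average.

\subsection{Purging the Leaders}

\begin{lemma}\label{lem:purge}
Suppose $\E\ell>L$, and play purging rounds until $\E\ell\le L/2$. This takes a finite number $\tau$ of rounds and lowers $\E\Phi$ by at least $\gamma\eta\tau$.
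\end{lemma}

\begin{proof}
Let $\Delta$ be the decrease in $\E\Phi$. We bound it in two ways.

First, apply Lemma~\ref{lem:drift}(iii) to $\lambda/K$. By \eqref{eq:L}, $KN/\lambda\le L/4$. So each round lowers $\E\Phi_{\lambda/K}$ by at least $s(L/4-1)\ge sL/5$, and in particular $\tau$ is finite. By \eqref{eq:softmax}, $K\Phi_{\lambda/K}-KN\le\Phi\le K\Phi_{\lambda/K}+N$. Therefore
\[
\Delta\ge KsL\tau/5-(K+1)N .
\]

Second, copying does not raise $\E\bar f$ in a purging round. Mutation raises it by at most $\sum_i\nu_i\le s/\lambda$. At the start $\E\Phi\ge\lambda(\E\bar f+L)$, and at the end $\E\Phi\le\lambda(\E\bar f+L/2)+N$. Therefore
\[
\Delta\ge\lambda L/2-N-s\tau\ge(2K-1)N-s\tau .
\]
Adding the two bounds gives $2\Delta\ge(KL/5-1)s\tau\ge KsL\tau/6$.
\end{proof}

\subsection{Rolling Back}

\begin{lemma}\label{lem:rollback}
Suppose $\E\bar f>(1-\eps_0)d$. Then for some $\tau\ge1$, a fixed sequence of $\tau$ tests lowers $\E\Phi$ by at least $\gamma\eta\tau$.
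\end{lemma}

\begin{proof}[Proof in case (a)]
Choose a coordinate $i$ whose correct fraction $x$ has $\E x>1-\eps_0$, and write $\nu=\nu_i$. At $i$, play
\[
\tau_1=\lceil204\lambda/\eta\rceil\text{ positive tests, followed by }\tau_2=\lceil48\lambda/\eta\rceil\text{ negative tests.}
\]
Then $\tau=\tau_1+\tau_2\le254\lambda/\eta$. The positive tests remove the lines that are already wrong at $i$, which might be far ahead elsewhere. The negative tests then spread fresh mutants.

Count time from the start of the move. Let $\mathcal E$ be the intersection of the events
\[
\mathcal E_1=\{x^0\ge1/2\},\qquad
\mathcal E_2=\{x^t\ge1/4\text{ for all }t\le\tau_1\},\qquad
\mathcal E_3=\{x^\tau\le e^{-\lambda}\}.
\]

\emph{The event $\mathcal E$ is likely.} By Markov's inequality, $\mathcal E_1$ fails with probability at most $2\eps_0$. Under a positive test, \eqref{eq:regime} gives
\[
\E_tx'\ge(1-\mu)\,x\,(1+\eta(1-x))\ge\min\{x,1/2\},\qquad\Var_t(x')\le2\kappa/n\le2\eta/d^2 .
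\]
So $\max\{1/2-x,0\}^2$ grows by at most $2\eta/d^2$ per round in conditional expectation. By optional stopping, $\Pr[\mathcal E_1\setminus\mathcal E_2]\le32\eta\tau_1/d^2=o(1)$. Finally, $e^\lambda/d\le\Gamma\le e^\lambda$ and $\mu\Gamma\ge\eta$, so Lemma~\ref{lem:takeover} gives
\[
\E x^\tau\le e^{-2\lambda}+320\,d\,e^{-\lambda}/(q-1)=o(e^{-\lambda}).
\]
Hence $\Pr[\mathcal E]\ge1-3\eps_0$.

\emph{Scores.} For an agent $v$ at time $t$, define its score $M_v$ as a sum over its descendants at time $\tau$. A descendant contributes $e^\lambda$ if it is correct at $i$, and $1$ otherwise. On $\mathcal E_3$, the scores at any one time sum to at most $2n$. The agents that are correct at $i$ play symmetric roles in the future genealogy, and $\mathcal E_3$ depends only on counts. Therefore
\begin{equation}\label{eq:score}
\E_t[M_v\one_{\mathcal E_3}]\le8\qquad\text{if $v$ is correct at $i$ and }x^t\ge1/4 .
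\end{equation}

Now let $v$ be wrong at $i$ at time $0$. Consider its descendants whose lines have stayed wrong. During the positive tests, and as long as $x\ge1/4$, their expected number shrinks by a factor $1-\eta/4$ per round. So they have at most $4\nu/\eta$ correct children in expectation over that period, and on $\mathcal E$ the bound \eqref{eq:score} applies to each such child. A line that is still wrong at time $\tau_1$ has expected score at most $e^\lambda(1+\eta)^{\tau_2}$. Thus
\[
\E_0[M_v\one_{\mathcal E}]\le32\nu/\eta+(1-\eta/4)^{\tau_1}e^\lambda(1+\eta)^{\tau_2}\le2e^{-\lambda}.
\]

\emph{The other coordinates.} Their mutations are independent of the genealogy and of coordinate $i$. Along any line, they multiply the expected weight $e^{\lambda f}$ by at most
\[
(1+\tau\nu e^\lambda)^d\le\exp\big(254\lambda d^2/(q-1)\big)\le2 .
\]
For an agent that is initially correct at $i$, the weight from the other coordinates is $e^{-\lambda}$ times its full weight. Combining these bounds, the ratio $Q:=Z^\tau/Z^0$ satisfies $\E[Q\one_{\mathcal E}]\le16e^{-\lambda}$.

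Lemma~\ref{lem:drift}(i) also gives $\E Q\le e^{508\lambda}$. Applying Jensen's inequality separately on $\mathcal E$ and on its complement,
\[
\E\log Q\le(1-3\eps_0)(\log16-\lambda)+3\eps_0\cdot508\lambda+\log2\le-\lambda/2\le-\gamma\eta\tau. \qedhere
\]
\end{proof}

\begin{proof}[Proof in case (b)]
For each $i$, fix a set $Y_i$ of $\lfloor q/2\rfloor$ wrong symbols. For $i=1,\dots,d$ in turn, play the test $(i,Y_i)$ for a window of $2\tau_3$ rounds, where $\tau_3=\lceil48N/\eta\rceil$. Then $\tau\le98dN/\eta$. Call $i$ \emph{erased} if, at the end of its window, every agent's line has visited $Y_i$ during the window.

Let $z^t$ be the fraction inside $Y_i$ after $t$ rounds of the window. For $t\ge\tau_3$, Lemma~\ref{lem:takeover} gives $\E[1-z^t]\le n^{-2}+320\cdot10^{-5}\le1/100$. By Markov's inequality, $\eta\sum_{t<2\tau_3}z^t\ge24N$ with probability at least $49/50$.

Let $X^t$ count the agents whose lines have not yet visited $Y_i$ in the window. By Proposition~\ref{prop:clonal}, $X^t\exp(\eta\sum_{k<t}z^k)$ is a supermartingale, and it starts at $n$ or less. So $i$ fails to be erased with probability at most $1/50+n^{-23}\le1/40$.

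Now condition on the state at the start of the move, the genealogy, all mutation sets, and all indicators $\one\{a^t_{u,i}\in Y_i\}$. The tests depend only on these indicators. So each new symbol is still uniform among the symbols of its class other than the one it replaces, independently across coordinates.

In particular, a line that leaves $Y_i$ lands uniformly in its complement, and later mutations within the complement preserve uniformity. Each final agent is therefore correct at each erased coordinate with probability at most $2/q$, independently across these coordinates. If $f^\circ_u$ counts these correct coordinates, then $\E\,d^{f_u^\circ}\le(1+2d/q)^d\le2$. Hence $\E\max_uf_u^\circ\le(N+1)/\log d$, and the move ends with
\[
\E F\le d/40+(N+1)/\log d\le d/4 .
\]
By \eqref{eq:softmax}, $\E\Phi$ falls from at least $N+(1-\eps_0)\lambda d$ to at most $N+\lambda d/4$. The decrease is at least $\lambda d/2\ge\gamma\eta\tau$.
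\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We have reduced to the regime \eqref{eq:regime}. By Lemma~\ref{lem:short}, we may also assume $T>\lambda/(8s)$. Build a schedule by appending moves until it has at least $T$ rounds:
\begin{itemize}
\item if $\E\bar f>(1-\eps_0)d$, roll back as in Lemma~\ref{lem:rollback};
\item otherwise, if $\E\ell>L$, purge as in Lemma~\ref{lem:purge};
\item otherwise, play one teaching round.
\end{itemize}
The expectations here are unconditional, so the schedule is determined before play begins.

Let $T_0$ be the total length of all rollbacks and purges, including any part of the last move that runs past round $T$. There are at most $T$ teaching rounds. By Lemma~\ref{lem:drift}(ii), each raises $\E\Phi$ by at most $2sL$. The potential starts at $N+\lambda F^1$ or less and never falls below $N$. Hence
\[
\frac{KsL}{12}\,T_0=\gamma\eta\,T_0\le2sLT+\lambda F^1 .
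\]
By \eqref{eq:start} and \eqref{eq:L}, $F^1\le L/(4K)$. Since $\lambda<8sT$, it follows that $T_0\le25T/K$.

Each teaching round has expected regret at least $\eps_0$ against $a^*$, and every other round has regret at least $-1$. The expected regret over the first $T$ rounds is therefore at least
\[
\eps_0(T-T_0)-T_0\ge(\eps_0-50/K)\,T=\eps_0T/2 .
\]
Fixing the random coordinates gives a deterministic sequence of tests with at least this regret. \qed

\begin{thebibliography}{99}\small
\bibitem{ABL} J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. arXiv:1204.4710.
\bibitem{Axe} R. Axelrod. The dissemination of culture. \emph{Journal of Conflict Resolution}, 1997.
\bibitem{BBG} E. Baum, D. Boneh and C. Garrett. Where genetic algorithms excel. \emph{Evolutionary Computation}, 2001.
\bibitem{CKV} L. E. Celis, P. Krafft and N. Vishnoi. A distributed learning dynamics in social groups. \emph{PODC}, 2017.
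\bibitem{CL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CLPV} E. Chastain, A. Livnat, C. Papadimitriou and U. Vazirani. Algorithms, games, and evolution. \emph{PNAS}, 2014.
\bibitem{DF} M. Desai and D. Fisher. Beneficial mutation--selection balance and the effect of linkage on positive selection. \emph{Genetics}, 2007.
\bibitem{Fis} R. A. Fisher. \emph{The Genetical Theory of Natural Selection}. Clarendon Press, 1930.
\bibitem{FKKS} T. Friedrich, T. K\"otzing, M. Krejca and A. Sutton. The compact genetic algorithm is efficient under extreme Gaussian noise. \emph{IEEE Transactions on Evolutionary Computation}, 2017.
\bibitem{HW} M. Herbster and M. Warmuth. Tracking the best expert. \emph{Machine Learning}, 1998.
\bibitem{HR} W. G. Hill and A. Robertson. The effect of linkage on limits to artificial selection. \emph{Genetical Research}, 1966.
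\bibitem{JW} T. Jansen and I. Wegener. Real royal road functions: where crossover provably is essential. \emph{Discrete Applied Mathematics}, 2005.
\bibitem{Kan} V. Kanade. Evolution with recombination. \emph{FOCS}, 2011.
\bibitem{LA} J. Lazarsfeld and D. Alistarh. Simple opinion dynamics for no-regret learning. arXiv:2306.08670.
\bibitem{LW} P. K. Lehre and C. Witt. Black-box search by unbiased variation. \emph{Algorithmica}, 2012.
\bibitem{MPPTV} R. Mehta, I. Panageas, G. Piliouras, P. Tetali and V. Vazirani. Mutation, sexual reproduction and survival in dynamic environments. arXiv:1511.01409.
\bibitem{MP} R. Meir and D. Parkes. On sex, evolution, and the multiplicative weights update algorithm. arXiv:1502.05056.
\bibitem{Mul} H. J. Muller. Some genetic aspects of sex. \emph{The American Naturalist}, 1932.
\bibitem{Sch} K. Schlag. Why imitate, and if so, how? \emph{Journal of Economic Theory}, 1998.
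\bibitem{SZL} L. Su, M. Zubeldia and N. Lynch. Collaboratively learning the best option on graphs, using bounded local memory. \emph{POMACS}, 2019.
\bibitem{YEC} F. Yu, A. Etheridge and C. Cuthbertson. Asymptotic behavior of the rate of adaptation. \emph{Annals of Applied Probability}, 2010.
\end{thebibliography}

\end{document}
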